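# Range of Validity of the Redundancy Law in Quantum Fourier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhiri et al. showed that the variance of a Fourier coefficient of a quantum model is proportional to the redundancy of its frequency when every trainable layer is an exact 2-design. For approximate designs, bounds were known only for one encoding layer. We prove a two-sided bound for any number of layers, any encoding and every frequency. For deep circuits we show that the law survives a constant design error, and that for locally scrambling layers it becomes asymptotically exact. Finally, we determine the asymptotic variance profile of Pauli-encoded brickwork circuits on $n$ qubits. It obeys the redundancy law if and only if the total depth is much larger than $n$. Below a sharp transition near depth $1.553\,n$, it is a much narrower non-Gaussian profile governed by the area under a Brownian meander.

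## 1 Introduction

A parameterized quantum circuit that encodes its input by Hamiltonian evolution computes a finite Fourier series [2]. The main theorem of Mhiri et al. [1] describes the coefficients of this series at random parameters. If the trainable layers are independent 2-designs, the variance of a coefficient is essentially proportional to the number of ways in which the encoding produces its frequency. We call this statement the *redundancy law*.

The hypothesis is strong, since it asks for a full 2-design between any two uploads of the data. Re-uploading models usually do the opposite and alternate many uploads with shallow trainable layers. The results of [1] for approximate designs and brickwork circuits are upper bounds for a single upload. The case of several uploads is left open there, and again in [3].

In this work we settle that case and find how far the law extends. Theorem 1 covers all approximate designs, encodings and frequencies. Theorems 2 and 3 replace the exponentially small design error that it requires by a constant one. Theorem 4 gives the exact asymptotics for brickwork circuits, including the regime in which the law fails.

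Section 2 sets up the framework. Section 3 states the results and Section 4 discusses them. All proofs are in the appendices.

### Related Work

Barthe and Pérez-Salinas [4] obtained Gaussian frequency profiles for Haar-random layers. Paul, Jeevanesan and Jung [5] studied the Gaussian asymptotics of the redundancies themselves. Wang et al. [3] sharpened the single-layer approximate-design bound of [1]. Campbell, Del Debbio and Wallden [6] express coefficient statistics through a circuit-dependent matrix, and observe variance profiles approaching the redundancies as depth grows. Worst-case bounds on coefficients, a different question, are studied in [7].

Several of our tools are borrowed. The proof of Theorem 2 follows the transfer-operator approach to limit theorems [8]. The Markov chain on Pauli strings is standard [9], as is its use for locally scrambling layers [10]. The biased walk of domain walls comes from [11, 12], and was applied to barren plateaus in [13].

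The closest precedent for Theorem 4 is due to Nahum, Roy, Vijay and Zhou [14]. They found that two-point functions of depth-$T$ random circuits can be dominated by operator histories of width $\sqrt T$. Their analysis follows the endpoints of the operator. The Fourier profile also depends on its interior, which we have to control under an exponentially unlikely conditioning (Lemma 3).

## 2 Framework

### 2.1 Quantum Fourier model

Let $d=2^n$ and $N=d^2-1$. For $x\in\mathbb R$ we consider

$$f(x)=\langle0|U(x)^\dagger OU(x)|0\rangle=\sum_{\omega\in\Omega}c_\omega e^{i\omega x},\qquad U(x)=W^{L+1}e^{-ixH_L}W^L\cdots e^{-ixH_1}W^1 .$$

The trainable layers $W^l$ are independent random unitaries. The observable $O$ is Hermitian and not a multiple of the identity. We write $\operatorname{Var}[c]=\mathbb E|c|^2-|\mathbb Ec|^2$ and

$$\alpha=\frac{d\|O\|_2^2-(\operatorname{Tr}O)^2}{d^2},\qquad \sigma^2=\frac{\alpha}{d+1}.$$

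Let $|R_l(\nu)|$ be the number of ordered pairs of eigenvalues of $H_l$, counted with multiplicity, whose difference is $\nu$. The *redundancy* $|R(\omega)|$ is the convolution of these $L$ functions. Its normalization is $\widetilde R(\omega)=|R(\omega)|/d^{2L}$. We also use

$$m_l(\nu)=|R_l(\nu)|-\delta_{\nu,0},\qquad q_l=m_l/N,\qquad p=q_1*\cdots*q_L .$$

Thus $p$ is the normalized redundancy after one pair, corresponding to the identity operator, has been removed from each layer. It satisfies $p\le|R|/N^L$ and $\|p-\widetilde R\|_1\le2L/d^2$.

*Pauli encoding* means $H_l=\frac12\sum_{j=1}^nZ_j$ for all $l$. In this case $\widetilde R(\omega)=4^{-nL}\binom{2nL}{nL+\omega}$.

### 2.2 Expressivity measures

The *design error* of a layer is the spectral distance used in [1],

$$\varepsilon_l=\big\|\mathbb E\,(W^l)^{\otimes2}\otimes(\overline{W^l})^{\otimes2}-\mathbb E_{\rm Haar}\,W^{\otimes2}\otimes\overline W^{\otimes2}\big\|_\infty\in[0,1].$$

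A layer is *locally scrambling* if its law is invariant under left and right multiplication by tensor products of single-qubit Clifford gates.

The *variance profile* is the probability distribution $\pi(\omega)\propto\operatorname{Var}[c_\omega]$. A sequence of models *obeys the redundancy law* if $\|\pi-\widetilde R\|_1\to0$.

We denote by $\gamma_v$ the law of a centered Gaussian of variance $v$ rounded to the nearest integer. The letters $c,C$ denote positive absolute constants.

## 3 Main Results

### 3.1 Trainable layers as global 2-designs

Our reference point is a closed form for the variance.

**Proposition 1 (Variance with 2-design layers).** *If all $\varepsilon_l=0$, then $\operatorname{Var}[c_\omega]=\sigma^2p(\omega)$ for every $L$ and $\omega$.*

For $L=1$ and $\omega\ne0$ this is the formula of [1]. For $L>1$ it makes their approximate expression exact. It is the case $\varepsilon_l=0$ of the next theorem.

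### 3.2 Trainable layers as approximate 2-designs

A *path* is a tuple $\nu=(\nu_1,\dots,\nu_L)$ with all $m_l(\nu_l)>0$. We write $\nu\to\omega$ if $\sum_l\nu_l=\omega$. Along a path we abbreviate $m_l=m_l(\nu_l)$, and we set $m_0=m_{L+1}=1$.

**Theorem 1 (Variance with approximate 2-design layers, any number of uploads).** *For arbitrary encoding Hamiltonians, $L\ge1$ and $\omega\in\Omega$,*

$$p(\omega)-2\eta(\omega)\le\frac{\operatorname{Var}[c_\omega]}{\sigma^2}\le p(\omega)+\eta(\omega),$$

*where*

$$\eta(\omega)=\sum_{\nu\to\omega}\ \prod_{l=1}^L\frac{m_l}{N}\left[\prod_{l=1}^{L+1}\Big(1+\frac{N\varepsilon_l}{\sqrt{m_{l-1}m_l}}\Big)-1\right].$$

*In particular, $\eta(\omega)\le\big(\prod_l(1+N\varepsilon_l)-1\big)p(\omega)$, and*

$$\operatorname{Var}[c_\omega]\le\sigma^2\,\frac{|R(\omega)|}{N^L}\prod_{l=1}^{L+1}(1+N\varepsilon_l).\tag{1}$$

Appendix C.2 of [1] asks for a bound of degree two in the redundancy when $L>1$. The bound (1) is linear. It also covers the diamond and monomial distances of [1], because $\varepsilon\le d\,\varepsilon_\diamond$ and $\varepsilon\le d^2\varepsilon_M$.

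The theorem improves the spectral bound of [1] already for $L=1$. With both errors equal to $\varepsilon$, the excess over the 2-design variance is at most

$$\|O\|_2^2\Big(\frac{2\varepsilon\sqrt{|R(\omega)|}}{d^2}+\varepsilon^2\Big),$$

whereas [1] has $\varepsilon^2|R(\omega)|$ as the last term.

By Theorem 1, errors $\varepsilon\ll1/(Ld^2)$ give $\operatorname{Var}[c_\omega]\sim\sigma^2p(\omega)$ at all frequencies simultaneously. This threshold is optimal (Appendix B.3). For the frequencies that carry most of the variance, a much larger error is allowed.

**Theorem 2 (Variance with constant design error).** *Suppose that all $H_l$ equal one Hamiltonian whose eigenvalue differences are integers of modulus at most $\Delta$. Put $\phi(t)=\sum_\nu q_1(\nu)e^{i\nu t}$, and let $\beta>0$ satisfy*

$$1-\phi(t)^2\ge\tfrac12\min(1,\beta t^2)\qquad(|t|\le\pi).$$

*If all $\varepsilon_l\le\varepsilon\le1/8$ and $L\ge4n$, then*

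$$\max_\omega\left|\frac{\operatorname{Var}[c_\omega]}{\sigma^2}-p(\omega)\right|\le C\left(\frac{\varepsilon}{\sqrt{\beta L}}+\frac{n\Delta}{\beta L}+e^{-L/32}\right).$$

*For Pauli encoding, fixed $K$, large $nL$ and $|\omega|\le K\sqrt{nL}$, this gives*

$$\operatorname{Var}[c_\omega]=\Big(1+O_K\big(\varepsilon+\sqrt{n^3/L}\,\big)\Big)\,\sigma^2p(\omega).$$

A suitable $\beta$ exists whenever the eigenvalue differences have greatest common divisor one. No power of $d$ multiplies $\varepsilon$, and an error of $1/8$ is reached by one-dimensional random circuits of depth independent of $n$ [15].

The term proportional to $\varepsilon$ cannot be removed in general (Appendix B.3). It disappears under local scrambling.

**Theorem 3 (Redundancy law with locally scrambling layers).** *Consider Pauli encoding, any observable, and locally scrambling layers with $\varepsilon_l\le\varepsilon<1$. If $n\to\infty$ and $L\ln(1/\varepsilon)/n\to\infty$, then*

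$$\sum_\omega\left|\frac{\operatorname{Var}[c_\omega]}{\sigma^2}-\widetilde R(\omega)\right|\longrightarrow0 .$$

Here $\varepsilon$ may tend to one, so no individual layer has to be close to a design.

### 3.3 Trainable layers as local 2-design blocks

Place an even number $n$ of qubits on a ring. A *brick layer* applies independent two-qubit 2-designs to the edges (*bricks*) of one of the two perfect matchings of the ring. Each $W^l$ consists of $\tau\ge1$ brick layers, and the two matchings alternate throughout the circuit. The total number of brick layers is $T+1=\tau(L+1)$. We use Pauli encoding and $O=Z_1$.

Let $\mathcal A$ be the area under a standard Brownian meander on $[0,1]$, that is, Brownian motion conditioned to stay positive. Put

$$u_T=\frac{8}{15\sqrt{\pi T}}\Big(\frac{16}{25}\Big)^T .$$

**Theorem 4 (Variance profile of brickwork circuits).** *As $n,L\to\infty$, with $\tau$ arbitrary,*

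$$\sum_\omega\Big|\operatorname{Var}[c_\omega]-u_T\,\mathbb E\,\gamma_{\mathcal AL\sqrt{T/2}}(\omega)-2^{-n}\,\mathbf 1_{T\ge n}\,\gamma_{\frac{nL}2\left(1-\frac{5n}{12T}\right)}(\omega)\Big|=o(u_T+2^{-n}).$$

*In particular, these models obey the redundancy law if and only if $T/n\to\infty$.*

The two weights cross at

$$T^*=\frac{n\ln2-\frac12\ln n}{\ln(25/16)}+O(1)\approx1.553\,n .$$

This gives three regimes.

| Total depth | Variance profile | Width |
|---|---|---|
| $T^*-T\to\infty$ | Gaussian mixture over the meander area | $\sqrt L\,T^{1/4}$ |
| $T-T^*\to\infty$ and $T=O(n)$ | Gaussian, narrower than $\widetilde R$ | $\sqrt{\frac{nL}{2}\left(1-\frac{5n}{12T}\right)}$ |
| $T/n\to\infty$ | $\widetilde R$ | $\sqrt{nL/2}$ |

## 4 Discussing the constraints

### 4.1 Shallow models are more constrained than their redundancies suggest

Take $\tau=1$ and $L=O(\log n)$. The model variance $u_T$ is then inverse polynomial in $n$, so the model does not concentrate exponentially. The redundancies predict a bandwidth of order $\sqrt{nL}$. Counting only the encoding gates in the light cone, as in [1], predicts order $L$. By Theorem 4, the true bandwidth is of order $L^{3/4}$.

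This matters for the proposal in [1] to sample random Fourier features from $\widetilde R$. Below $T^*$, the band that carries most of the initial variance has $\widetilde R$-mass only $O(T^{1/4}/\sqrt n)$.

### 4.2 Limitations

Like those of [1], our results concern random parameters and do not describe a trained model. Theorems 3 and 4 are $\ell^1$ statements for Pauli encoding, so they give no relative precision in the far tails. Theorem 4 requires $L\to\infty$. We do not claim that the condition $L\gg n^3$ in Theorem 2 is optimal.

## 5 Conclusion

The redundancy law does not need a 2-design between consecutive uploads. At all frequencies simultaneously, it tolerates a design error of order $1/(Ld^2)$ and in general no more. For the bulk of the spectrum of a deep model, a constant error suffices. For brickwork circuits its validity depends only on the total depth, and below a linear threshold a different explicit profile replaces it. The corresponding profile on higher-dimensional lattices remains open.

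## A Appendix: Preliminaries

### A.1 Second moments

Let $V$ be the $N$-dimensional space of traceless $d\times d$ matrices. Both $V$ and $\operatorname{End}(V)$ carry the Hilbert–Schmidt inner product. Let $\mathcal W_l$ and $\mathcal S_l(x)$ be the unitaries on $V$ given by conjugation with $W^l$ and $e^{-ixH_l}$. Then

$$\mathcal S_l(x)=\sum_\nu e^{i\nu x}\Pi^l_\nu,$$

where the $\Pi^l_\nu$ are mutually orthogonal projections of rank $m_l(\nu)$.

Let $o,r\in V$ be the unit vectors along the traceless parts of $O$ and $|0\rangle\langle0|$. These parts have squared norms $d\alpha$ and $1-1/d$. Hence

$$f_0(x):=f(x)-\frac{\operatorname{Tr}O}{d}=\sigma\sqrt N\,\big\langle o,\mathcal W_{L+1}\mathcal S_L(x)\cdots\mathcal S_1(x)\mathcal W_1r\big\rangle.\tag{2}$$

The coefficients $\tilde c_\omega$ of $f_0$ have the same variances as the $c_\omega$.

On $\operatorname{End}(V)$ define $\mathcal M_l(X)=\mathbb E\,\mathcal W_lX\mathcal W_l^\dagger$. Let $\mathcal P$ be the orthogonal projection onto the unit vector $\Phi=I_V/\sqrt N$.

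**Lemma 1.** *We have $\mathcal M_l=\mathcal P+\mathcal E_l$, where $\mathcal E_l\Phi=\mathcal E_l^*\Phi=0$ and $\|\mathcal E_l\|\le\varepsilon_l$. Moreover,*

$$|\mathbb E\tilde c_\omega|^2\le\sigma^2N\prod_l\varepsilon_l^2.\tag{3}$$

*Proof.* Both $V$ and $\operatorname{End}(V)$ are unitarily equivalent to subrepresentations of $W^{\otimes2}\otimes\overline W^{\otimes2}$. Since $V$ is irreducible and nontrivial, the Haar averages on them are $0$ and $\mathcal P$. Therefore $\|\mathbb E\mathcal W_l\|\le\varepsilon_l$ and $\|\mathcal E_l\|\le\varepsilon_l$. Both $\mathcal M_l$ and its adjoint fix $\Phi$. Finally, (3) follows from (2), independence, and $|\mathbb E\tilde c_\omega|\le\sup_x|\mathbb Ef_0(x)|$. ∎

### A.2 Pauli strings

For a Pauli string $P$, write $\hat P=P/\sqrt d$ and let $|P|$ be the size of its support. Let $w(P)$ be the indicator of the nonidentity strings in $\{I,Z\}^{\otimes n}$. The matrix

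$$K_l(P,Q)=\mathbb E|\langle\hat P,\mathcal W_l\hat Q\rangle|^2$$

is doubly stochastic on the nonidentity strings. Define a Markov chain by drawing $P_0$ with probability $|\langle\hat P_0,o\rangle|^2$, and then $P_j$ from $K_{L+2-j}(P_{j-1},\cdot)$ for $1\le j\le L+1$.

Put $\Lambda=\sum_{j=1}^L|P_j|$. Let $\operatorname{tri}_a$ be the law of a sum of $a$ independent uniform variables on $\{-1,0,1\}$.

**Lemma 2.** *For Pauli encoding and locally scrambling layers,*

$$\operatorname{Var}[c_\omega]=\alpha\,\mathbb E\big[w(P_{L+1})\operatorname{tri}_\Lambda(\omega)\big].$$

*Proof.* Let $Q_J$ project onto the span of the strings with support exactly $J\ne\emptyset$. These spans are nontrivial, pairwise inequivalent, irreducible representations of the product of the single-qubit Clifford groups. Schur's lemma gives $\mathbb E\mathcal W_l=0$ and

$$\mathcal M_l=\mathcal T\mathcal M_l\mathcal T,\qquad\mathcal T(X)=\sum_J3^{-|J|}\operatorname{Tr}(Q_JX)\,Q_J .$$

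Thus $\mathcal M_l$ reads only the Pauli diagonal of its argument, acts on it by $K_l$, and returns a combination of the $Q_J$.

The encoding commutes with $Q_J$, and it has eigenvalues $1,e^{\pm ix}$ on the traceless matrices of one qubit. Hence

$$\mathcal T\big(\mathcal S_l(x)Q_J\mathcal S_l(y)^\dagger\big)=g(x-y)^{|J|}Q_J,\qquad g(t)=\frac{1+2\cos t}3 .$$

Since $|\langle\hat P,r\rangle|^2=w(P)/(d-1)$, equation (2) yields

$$\mathbb Ef_0(x)f_0(y)=\alpha\,\mathbb E\big[w(P_{L+1})g(x-y)^\Lambda\big].$$

Taking Fourier coefficients proves the lemma. ∎

### A.3 Three classical facts

**Local limit theorem.** As $a\to\infty$, we have $\sqrt a\,\|\operatorname{tri}_a-\gamma_{2a/3}\|_\infty\to0$ and $\|\operatorname{tri}_a-\gamma_{2a/3}\|_1\to0$. Likewise, $\|\widetilde R-\gamma_{nL/2}\|_1\to0$ for Pauli encoding as $nL\to\infty$. We also use that $\|\gamma_v-\gamma_{v'}\|_1\to0$ when $v/v'\to1$.

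**Conditioned invariance principle [16].** Let a walk start at $1$ and take steps $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Condition it to stay positive for $T$ steps, and rescale time by $T$ and space by $\sqrt{T/2}$. It then converges in law, in the uniform topology, to the Brownian meander. The meander is continuous and almost surely positive on $(0,1]$.

**Harris's inequality [17].** Under a product measure on $\{0,1\}^k$, a nondecreasing function and a nonincreasing function have nonpositive covariance.

## B Appendix: Proofs

### B.1 Proof of Theorem 1 and Proposition 1

Add positions $0$ and $L+1$ to every path. Each carries a single label, with projections $\Pi^0=rr^\dagger$ and $\Pi^{L+1}=oo^\dagger$. Along a path, write $q_l=m_l/N$ for $0\le l\le L+1$.

For two paths $\nu,\nu'$, put $D_l(X)=\Pi^l_{\nu_l}X\Pi^l_{\nu'_l}$. By (2),

$$\frac{\mathbb E|\tilde c_\omega|^2}{\sigma^2}=N^2\sum_{\nu,\nu'\to\omega}G_{\nu\nu'},\qquad G_{\nu\nu'}=\langle\Phi,D_{L+1}\mathcal M_{L+1}D_L\cdots\mathcal M_1D_0\Phi\rangle.\tag{4}$$

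Expand $G=\sum_IG^I$ over the subsets $I\subseteq\{1,\dots,L+1\}$. In $G^I$, the factor $\mathcal M_l$ is replaced by $\mathcal E_l$ if $l\in I$ and by $\mathcal P$ otherwise.

Link positions $l-1$ and $l$ when $l\in I$. Each rank-one factor $\mathcal P$ splits the product in (4). Therefore $G^I$ is the tensor product, over the maximal linked intervals $[a,b]$, of the matrices

$$\Gamma_{\nu\nu'}=\langle\Phi,D_b\mathcal E_bD_{b-1}\cdots\mathcal E_{a+1}D_a\Phi\rangle,$$

indexed by the labels in that interval.

If $a=b$, then $\Gamma$ is diagonal with entries $q_a$. In particular, $G^\emptyset$ contributes exactly $p(\omega)$ to (4).

Suppose $a<b$. The vector $D_a\Phi$ vanishes unless $\nu_a=\nu'_a$, in which case it has norm $\sqrt{q_a}$. The same holds at $b$. Thus $\Gamma$ is block diagonal, with blocks indexed by $(\nu_a,\nu_b)$.

At an interior position, the maps $D_l$ obtained by varying $(\nu_l,\nu_l')$ are mutually orthogonal projections summing to the identity. So $\sum_{\nu_l,\nu_l'}\|D_lX\|^2=\|X\|^2$. Applying this successively for $l=b-1,\dots,a+1$ shows that each block has Hilbert–Schmidt norm, and hence operator norm, at most

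$$\sqrt{q_aq_b}\prod_{l=a+1}^b\varepsilon_l=\prod_{l=a}^bq_l\prod_{l=a+1}^b\frac{\varepsilon_l}{\sqrt{q_{l-1}q_l}} .$$

Taking tensor products, we obtain $G^I=\Theta^{1/2}\Xi\,\Theta^{1/2}$, where $\|\Xi\|\le1$ and $\Theta$ is diagonal with entries

$$\Theta_\nu=\prod_{l=0}^{L+1}q_l\ \prod_{l\in I}\frac{\varepsilon_l}{\sqrt{q_{l-1}q_l}} .$$

Consequently $\big|\sum_{\nu,\nu'\to\omega}G^I_{\nu\nu'}\big|\le\sum_{\nu\to\omega}\Theta_\nu$. Summing over $I\neq\emptyset$ gives

$$\big|\sigma^{-2}\,\mathbb E|\tilde c_\omega|^2-p(\omega)\big|\le\eta(\omega).$$

For any one path, the term $I=\{1,\dots,L+1\}$ contributes $N\prod_l\varepsilon_l$ to $\eta(\omega)$. Since $\varepsilon_l\le1$, inequality (3) implies $|\mathbb E\tilde c_\omega|^2\le\sigma^2\eta(\omega)$. This proves both bounds. The remaining claims follow from $m_l\ge1$. ∎

### B.2 Proof of Theorem 2

Fix $x,y$ with $t=x-y\in[-\pi,\pi]$. Write $\phi=\phi(t)$, which is real, and $s=\sqrt{1-\phi^2}$. The map $D(X)=\mathcal S_1(x)X\mathcal S_1(y)^\dagger$ is unitary, preserves the trace norm, and satisfies $\langle\Phi,D\Phi\rangle=\phi$. By (2),

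$$\chi(x,y):=\frac{\mathbb Ef_0(x)f_0(y)}{\sigma^2}=N\big\langle oo^\dagger,\mathcal M_{L+1}D\cdots D\mathcal M_1(rr^\dagger)\big\rangle .$$

We compare $\chi$ with $\phi^L$.

Set $\psi_0=\sqrt N\mathcal M_1(rr^\dagger)$ and $\psi_j=\mathcal M_{j+1}D\psi_{j-1}$. Decompose $\psi_j=a_j\Phi+\xi_j$ with $\xi_j\perp\Phi$. The components of $D\Phi$ and $D^*\Phi$ orthogonal to $\Phi$ have norm $s$. Lemma 1 therefore gives

$$|a_{j+1}-\phi a_j|\le s\|\xi_j\|,\qquad\|\xi_{j+1}\|\le\varepsilon\big(s|a_j|+\|\xi_j\|\big).\tag{5}$$

**The first and last $n$ layers.** Initially $\|\xi_0\|$ can be as large as $\varepsilon d$, so we control $a_j$ through the trace norm. The maps $\mathcal M_l$ preserve the trace and contract the trace norm. Also $\|\mathcal S_1(t)-I\|\le\Delta|t|$. Since $a_j=\operatorname{Tr}\psi_j/\sqrt N$, it follows that

$$a_0=1,\qquad|a_j|\le1,\qquad|a_{j+1}-a_j|\le\Delta|t| .$$

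Together with (5), this yields

$$|a_n-1|\le n\Delta|t|,\qquad\|\xi_n\|\le\varepsilon^{n+1}d+\frac{\varepsilon}{1-\varepsilon}\le3\varepsilon .$$

Apply the same argument to the adjoint maps, starting from $oo^\dagger$. We get

$$\chi=\langle a'\Phi+\xi',D\psi_{L-n-1}\rangle,\qquad|a'|\le1,\quad|a'-1|\le n\Delta|t|,\quad\|\xi'\|\le3\varepsilon.\tag{6}$$

**The middle layers.** Let $\kappa=1-s^2/4\ge3/4$ and $\ell_j=|a_j|+2s\|\xi_j\|$. From (5), $|\phi|\le1-s^2/2$ and $\varepsilon\le1/8$, we have

$$\ell_{j+1}\le(|\phi|+2\varepsilon s^2)|a_j|+(\tfrac12+\varepsilon)\,2s\|\xi_j\|\le\kappa\ell_j .$$

Since $\ell_n\le2$, this gives $|a_{n+i}|\le2\kappa^i$. The second inequality in (5) then gives

$$\|\xi_{n+i}\|\le3\varepsilon^{i+1}+4\varepsilon s\kappa^i .$$

Put $J=L-2n\ge L/2$. By the first inequality in (5),

$$|a_{L-n}-\phi^Ja_n|\le\sum_{i<J}\kappa^{J-1-i}s\|\xi_{n+i}\|\le C\varepsilon(1+Js^2)\kappa^J .$$

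We also have $\langle\Phi,D\psi_{L-n-1}\rangle=a_{L-n}$, $\|\psi_{L-n-1}\|\le C\kappa^J$ and $|\phi^J-\phi^L|\le2n\Delta|t|\kappa^J$. Substituting into (6),

$$|\chi-\phi^L|\le C\big(\varepsilon(1+Js^2)+n\Delta|t|\big)\kappa^J\le C(\varepsilon+n\Delta|t|)\,e^{-Ls^2/16}.\tag{7}$$

Since $|a_n|,|a'|,|\phi|\le1$, we may replace $n\Delta|t|$ in (7) by its minimum with $1$.

**Fourier inversion.** We have

$$\frac{\mathbb E|\tilde c_\omega|^2}{\sigma^2}-p(\omega)=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\big(\chi(y+t,y)-\phi(t)^L\big)e^{-i\omega t}\,dy\,dt .$$

Insert (7) and use $e^{-Ls^2/16}\le e^{-\beta Lt^2/32}+e^{-L/32}$. This proves the stated bound for the second moment. By (3), the mean changes it by at most $4^n64^{-L}\le e^{-L}$.

**Pauli encoding.** Here $\Delta=n$ and $\phi(t)=(d^2\cos^{2n}(t/2)-1)/N$. Hence $\phi^2\le\max(1/9,e^{-nt^2/2})$, and $\beta=n/2$ is admissible. The error is therefore at most $C(\varepsilon+\sqrt{n^3/L})/\sqrt{nL}$.

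It remains to bound $p$ from below. Lemma 2 with Haar layers gives $p=\mathbb E\operatorname{tri}_\Lambda$, where $\Lambda\le nL$ and $\mathbb E\Lambda\ge3nL/4$. Thus $\Lambda\ge nL/2$ with probability at least $1/2$. The local limit theorem now gives $p(\omega)\ge c_K/\sqrt{nL}$ in the stated range. ∎

### B.3 Sharpness of Theorems 1 and 2

Use Pauli encoding, and let $W^1$ and $W^{L+1}$ be Haar random. Let every other layer be the identity with probability $\varepsilon$ and Haar random otherwise. Its design error is $\varepsilon$.

Condition on which layers are the identity. Adjacent encodings then merge, Proposition 1 applies, and the conditional mean of $\tilde c_\omega$ is zero. Hence $\operatorname{Var}[c_\omega]/\sigma^2$ is the law of $\nu_1+\dots+\nu_L$ for the following stationary chain: keep the current value with probability $\varepsilon$, and otherwise resample it from $q_1$.

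At the top frequency $\omega=nL$, this gives

$$\operatorname{Var}[c_\omega]=\sigma^2p(\omega)\big(1+(N-1)\varepsilon\big)^{L-1}.$$

The upper bound of Theorem 1 for this model is $\sigma^2p(\omega)(1+N\varepsilon)^{L-1}$. So the threshold $\varepsilon\asymp1/(Ld^2)$ is optimal.

Now fix $n$ and let $L\to\infty$. The chain has autocorrelation $\varepsilon^k$ at lag $k$. By the central limit theorem for finite Markov chains, the sum is asymptotically Gaussian with $(1+\varepsilon)/(1-\varepsilon)$ times the variance of $p$. The two laws thus give $[-\sqrt{nL},\sqrt{nL}]$ masses that differ by at least $c\varepsilon$. Some frequency therefore has an error of at least $c\varepsilon/\sqrt{nL}$, which matches the first term in Theorem 2.

### B.4 Proof of Theorem 3

Let $\mu$ be the law of the chain in Lemma 2, weighted by $(d+1)w(P_{L+1})$. Then

$$\operatorname{Var}[c_\omega]/\sigma^2=\int\operatorname{tri}_\Lambda(\omega)\,d\mu .$$

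With respect to the uniform law on nonidentity strings, the $\mu$-marginal of $P_j$ has density $\rho_jg_j$. Here $\rho_j$ is the unweighted density of $P_j$, and $g_j(P)=(d+1)\mathbb E[w(P_{L+1})\mid P_j=P]$. Both have mean one.

The matrix $K_l$ is the compression of $\mathcal M_l$ to the Pauli diagonal. By Lemma 1, it and its transpose contract mean-zero functions in $L^2$ by a factor $\varepsilon$. Hence

$$\|\rho_j-1\|_{L^2}\le d\varepsilon^j,\qquad\|g_j-1\|_{L^2}\le d\varepsilon^{L+1-j}.$$

Put $k=2\ln d/\ln(1/\varepsilon)=o(L)$. For $k\le j\le L+1-k$, the Cauchy–Schwarz inequality gives $\|\rho_jg_j-1\|_{L^1}\le3/d$. The index $j=\lceil L/2\rceil$ eventually qualifies, so the total mass of $\mu$ tends to one.

At most $2k$ indices in $\{1,\dots,L\}$ do not qualify. Under the uniform law, the mean of $\big||P|-3n/4\big|$ is at most $\sqrt n$. Therefore

$$\int\big|\Lambda-\tfrac34nL\big|\,d\mu\le L\big(\sqrt n+3n/d\big)+Ckn=o(nL).$$

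By the local limit theorem, both $\int\operatorname{tri}_\Lambda d\mu$ and $\widetilde R$ are within $o(1)$ of $\gamma_{nL/2}$ in $\ell^1$. ∎

### B.5 Proof of Theorem 4

Only the first two moments of the gates matter, so we take them to be Haar random. Every brick layer is then locally scrambling.

We run the Pauli chain one brick layer at a time, backwards from the observable. Each brick fixes $II$, and sends any other pair to a uniformly random one of the 15 nonidentity pairs. In this subsection, $P_t$ denotes the string after $t+1$ brick layers, for $0\le t\le T$. The encodings occur at the times $t_l=T-\tau l$, so $\Lambda=\sum_{l=1}^L|P_{t_l}|$.

Write $\lambda=16/25$ and $M=\min(T,n)$. Passing to subsequences, we may assume that one of $T<n$, $n\le T\le2n$ and $T>2n$ holds throughout.

#### B.5.1 A process of sets

For a set $B$ of qubits, let $\mathsf U_B$ be the uniform law on the $4^{|B|}$ strings supported within $B$, including the identity. Call a brick *mixed* if exactly one of its qubits lies in $B$.

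For each brick layer, define a kernel $Q$ on sets as follows. Independently, each mixed brick is filled with probability $4/5$ and emptied with probability $1/5$. All other bricks are unchanged. If $K$ is the Pauli kernel of that layer, then

$$\mathsf U_BK=\sum_{B'}Q(B,B')\,\mathsf U_{B'}.\tag{8}$$

Indeed, both sides factor over the bricks. On a mixed brick, both give $II$ probability $\frac14=\frac45\cdot\frac1{16}+\frac15$ and are uniform on the other pairs.

We couple the two chains by the construction of Diaconis and Fill [18]. Let $B_0$ be the brick of the last layer that contains the observable, and draw $P_0\sim\mathsf U_{B_0}$. Given the past, draw $P_{t+1}$ from $K(P_t,\cdot)$. Then draw $B_{t+1}=B'$ with probability proportional to $Q(B_t,B')\mathsf U_{B'}(P_{t+1})$. By (8) and induction:

- $(B_t)$ is a Markov chain with kernels $Q$;
- given $B_0,\dots,B_t$, the string $P_t$ has law $\mathsf U_{B_t}$;
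- given the joint past up to time $t$, the future strings depend only on $P_t$.

Our initial law includes the identity with probability $1/16$. That string never changes and has $w=0$. Since $\alpha=1$, Lemma 2 becomes

$$\operatorname{Var}[c_\omega]=\tfrac{16}{15}\,\mathcal Z\ \mathbb E_\mu\operatorname{tri}_\Lambda(\omega),\qquad\mathcal Z=\mathbb Ew(P_T),\qquad d\mu=\frac{w(P_T)}{\mathcal Z}\,d\mathbb P.\tag{9}$$

Under $\mu$, the set process is reweighted by $F(B_T)/\mathcal Z$, where

$$F(B)=\mathsf U_B(w)=2^{-|B|}-4^{-|B|}.$$

#### B.5.2 The sets under $\mu$

The set $B_t$ is an arc of $b_t$ bricks, with $b_0=1$. The chain $b_t$ takes steps $+1,0,-1$ with probabilities $\frac{16}{25},\frac8{25},\frac1{25}$ until it is absorbed at $0$ or $n/2$.

Put $Y=\sum_lb_{t_l}$. Since $F(\emptyset)=0$, the measure $\mu$ is carried by the two events

$$E_1=\{0<b_T<n/2\},\qquad E_2=\{b_T=n/2\}.$$

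**The event $E_1$.** Multiplying the step probabilities by $4^{-1},1,4$ gives $\lambda\cdot(\frac14,\frac12,\frac14)$. Let $\widetilde{\mathbb E}$ refer to the walk with steps of law $(\frac14,\frac12,\frac14)$. For any function $G$ of the trajectory up to time $t$,

$$\mathbb E\big[4^{-b_t}G;\ 0<b_t<n/2\big]=\tfrac14\lambda^t\,\widetilde{\mathbb E}\big[G;\ 0<b_i<n/2\ \text{for all }i\le t\big].\tag{10}$$

By reflection, the symmetric walk stays positive for $T$ steps with probability $4^{-T}\binom{2T+1}{T}\sim2/\sqrt{\pi T}$.

Suppose $T\le2n$. By the conditioned invariance principle, the barrier $n/2\gg\sqrt T$ is negligible, and $1-4^{-b_T}\to1$ in probability. Moreover, $Y/L$ is a Riemann sum whose mesh tends to zero. Therefore

$$\tfrac{16}{15}\mathcal Z\mu(E_1)\sim u_T,\qquad\frac{Y}{L\sqrt{T/2}}\Rightarrow\mathcal A\quad\text{under }\mu(\cdot\mid E_1),\tag{11}$$

and $\max_tb_t/\sqrt T$ is tight under this conditional law.

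If $T>2n$, then $\mathcal Z\mu(E_1)$ and $u_T$ are both at most $\lambda^T=o(2^{-n})$.

**The event $E_2$.** Here $F(B_T)=2^{-n}-4^{-n}$ is constant, so conditioning $\mu$ or $\mathbb P$ on $E_2$ gives the same law for the sets. The unabsorbed walk has drift $3/5$ and ever hits zero with probability $1/16$.

Suppose $T\ge n$. The law of large numbers gives $\mathbb P(E_2)\to15/16$. Conditionally on $E_2$, it also gives

$$\max_{t\le T}\big|b_t-\min(3t/5,\,n/2)\big|=o(n)\quad\text{in probability}.$$

The function $\min(3t/5,n/2)$ is monotone and has average $\frac n2(1-\frac{5n}{12T})$ on $[0,T]$. Hence

$$\tfrac{16}{15}\mathcal Z\mu(E_2)\sim2^{-n},\qquad\frac{Y}{\frac{nL}2\left(1-\frac{5n}{12T}\right)}\to1\quad\text{in probability under }\mu(\cdot\mid E_2).\tag{12}$$

If $T<n$, then $\mathcal Z\mu(E_2)\le2^{-n}=o(u_T)$.

Combining the cases, we have for large $n$ and $L$

$$\mathcal Z\ge c\,2^{-n},\qquad\mathcal Z\ge c\,\lambda^T/\sqrt M.\tag{13}$$

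#### B.5.3 The density of the string under $\mu$

Under $\mathbb P$, the string $P_t$ occupies about three quarters of $B_t$. The measure $\mu$ conditions on an exponentially unlikely event, and we must show that this density survives. Put $X_t=|P_t|-\frac34|B_t|$.

**Lemma 3.** *Let $k=\lceil4\ln M\rceil$. For large $n$ and $L$, and all $t\le T-5k$,*

$$\mathbb E_\mu\big[\,|X_t|/\sqrt{|B_t|}\,\big]\le Ck .$$

*Proof.* Let $s=T-t$. Define $g(P)=\mathbb E[w(P_T)\mid P_t=P]$ and $h(B)=\mathsf U_B(g)$. By (8), for any set $B$, the number $h(B)$ is the mean of $F(B_T)$ for the set process started from $B$ at time $t$. Under $\mu$, given $B_t=B$, the string $P_t$ has law $g\,\mathsf U_B/h(B)$.

*Step 1: upward deviations.* The support of the string evolves by replacing each brick that meets it with a random nonempty subset of that brick. The law of this subset does not depend on the input, so the evolution preserves inclusion under the natural coupling. Given a final support $J\neq\emptyset$, the mean of $w$ is $3^{-|J|}$. Thus $g$ depends only on the support and is nonincreasing on nonempty supports.

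Order the sites of $B$ and condition on the first occupied one. Under $\mathsf U_B$, the later sites are then occupied independently with probability $3/4$. By Harris's inequality, reweighting by $g$ cannot increase the mean of $(X_t)_+$. So

$$\mathbb E_\mu[(X_t)_+\mid B_t=B]\le1+\sqrt{|B|}.\tag{14}$$

*Step 2: the mean.* Given $B_t=B$, a site $j\in B$ is unoccupied with $\mu$-probability $h(B\setminus j)/(4h(B))$. Hence

$$-\mathbb E_\mu[X_t\mid B_t=B]=\sum_{j\in B}\delta_j(B),\qquad\delta_j(B)=\frac{h(B\setminus j)-h(B)}{4h(B)}\le\frac34 .$$

Since $|X|=2X_+-X$, it suffices by (14) to prove that

$$\mathbb E_\mu\sum_{j\in B_t}\delta_j(B_t)_+\le Ck.\tag{15}$$

*Step 3: the cost of a hole.* Run the set process from $B$ and from $B'=B\setminus j$ with common coins. At each brick, with probability $4/5$ both sites receive the OR of the two inputs, and otherwise they receive the AND. This coupling preserves inclusion, and the two processes agree forever once they meet. Therefore

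$$h(B\setminus j)-h(B)\le\mathbb E\big[2^{-|B'_T|};\ \mathcal H\big],\qquad\mathcal H=\{B'_T\ne\emptyset,\ B'_T\ne B_T\}.$$

A mixed brick multiplies $2^{-|B'|}$ on average by $\frac45\cdot\frac12+\frac15\cdot2=\frac45$. If $\Sigma$ is the total number of mixed bricks met by the primed process, it follows that

$$\mathbb E\big[2^{-|B'_T|}(5/4)^{\Sigma}\big]=2^{1-|B|}.$$

After the first step, the primed set is a union of bricks of the layer just applied. Each of its boundary edges is thus a mixed brick of the next layer. On $\mathcal H$, the primed set is never empty and never the whole ring, so it always has at least two boundary edges. Hence $\Sigma\ge2(s-1)$ on $\mathcal H$, and

$$h(B\setminus j)-h(B)\le C\,2^{-|B|}\lambda^s.\tag{16}$$

Now suppose that $B$ is an arc whose complement has more than $2k+2$ sites, and that $j$ is at distance more than $2k+2$ from this complement. Boundary edges move by at most one site per step. During the first $k$ steps, the two ends of the arc therefore meet neither each other nor the hole, and they move identically in the two processes.

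On $\mathcal H$ the hole cannot close during these steps, since the processes would then meet. So there are four mixed bricks at each of the steps $2,\dots,k$. This gives $\Sigma\ge2(s-1)+2(k-1)$ on $\mathcal H$, and

$$h(B\setminus j)-h(B)\le C\,2^{-|B|}\lambda^{s+k}.\tag{17}$$

*Step 4: summation.* We have $\mu(B_t=B)=\mathbb P(B_t=B)h(B)/\mathcal Z$ and $|B_t|\le4M$. Split the pairs $(B,j)$ in (15) into three classes.

- The complement of $B$ has at most $2k+2$ sites. By (16) and (13), these pairs contribute at most $CM4^k\lambda^s$. Since $s\ge5k$ and $4\lambda^4<1$, this is at most $CM\lambda^k$.
- The complement is larger, and $j$ is within distance $2k+2$ of it. There are at most $4k+4$ such sites, so these pairs contribute at most $Ck$.
- For all remaining pairs, (17) applies. By (10) and (13), they contribute at most $CM\lambda^{T+k}/\mathcal Z\le CM^{3/2}\lambda^k$.

Our choice of $k$ gives $\lambda^k\le M^{-3/2}$. This proves (15). ∎

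#### B.5.4 Conclusion of the proof

At most $5k/\tau$ encoding times are not covered by Lemma 3. At each of them, $|X_t|/\sqrt{|B_t|}\le2\sqrt M$. Since $\sqrt M\le T\le2\tau L$, we obtain

$$\mathbb E_\mu\sum_{l=1}^L\frac{|X_{t_l}|}{\sqrt{|B_{t_l}|}}\le CL\ln M .$$

By Markov's inequality, with $\mu$-probability $1-o(1)$,

$$\big|\Lambda-\tfrac32Y\big|\le L(\ln M)^2\sqrt{\max\nolimits_tb_t}.$$

By Section B.5.2, with $\mu$-probability $1-o(1)$ one of the following holds:

- $\max_tb_t\le T^{2/3}$ and $Y\ge LT^{2/5}$;
- $\max_tb_t=n/2$ and $Y\ge nL/4$.

In both cases $Y\to\infty$ and $2\Lambda/3=(1+o(1))Y$. The local limit theorem gives

$$\|\mathbb E_\mu\operatorname{tri}_\Lambda-\mathbb E_\mu\gamma_Y\|_1\to0 .$$

Insert this into (9) and split the expectation over $E_1$ and $E_2$, discarding whichever event was shown to be negligible. On $E_2$, use (12). On $E_1$, use (11) and a Skorokhod coupling in which $Y/(\mathcal AL\sqrt{T/2})\to1$ almost surely. Bounded convergence then gives the asymptotic formula of Theorem 4.

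It remains to prove the last assertion. If $T/n\to\infty$, then $u_T=o(2^{-n})$ and the Gaussian term has variance $(1+o(1))nL/2$. The redundancy law therefore holds.

Suppose instead that $T\le Kn$ along a subsequence, for some $K\ge1$. The meander component then has width $o(\sqrt{nL})$. The Gaussian component, if present, has variance at most $(1-\frac5{12K})\,nL/2$. Each gives $[-\sqrt{nL},\sqrt{nL}]$ more mass than $\widetilde R$ does, by an amount bounded away from zero. The same is true of any mixture of the two, so the redundancy law fails. ∎
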